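# Inexact forward operators can improve convergence rates of variational regularization under impulsive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the exact forward operator is the best one to use in Tikhonov regularization of data with impulsive noise. We consider linear operators on the $d$-torus that smooth by exactly $a>d/2$ derivatives, and solutions in a ball of $B^s_{2,\infty}$ with $0<s<a$. The data are $n$ samples on a dyadic grid, each arbitrarily corrupted with probability $p\in[1/n,p_0]$, $p_0<1/2$, independently, and exact otherwise. With the exact operator and the squared $L^2$ penalty, the best worst-case rate is $n^{-s/d}(np)^{s/(2a+d)}$. Here the optimum is over all a priori chosen fidelity terms that sum a loss of the residuals, convex or not, which is monotone on both half-lines. The lower bound persists for sufficiently accurate approximations of the operator and, with a smaller positive exponent of $np$, for Sobolev penalties. In contrast, $L^1$ or Huber fitting with a coarse projection of the operator attains the minimax rate $n^{-s/d}(1+\log n/\log(1/p))^{s/d}$. For Huber fitting with the exact operator and salt-and-pepper noise of large amplitude, we also determine the best error for each individual solution.

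**Key words.** inverse problem, variational regularization, impulsive noise, operator approximation, lower bounds

**AMS subject classifications.** 65J20, 62G35, 62C20

## 1. Introduction

Let $F$ be a linear smoothing operator on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $F_nu$ be the restriction of $Fu$ to a grid $\mathbb M_n$ with $n$ points. We want to recover $u^\dagger$ from

$$g^{\rm obs}=F_nu^\dagger+(1-B)\xi+B\zeta. \tag{1.1}$$

The $B(x)$, $x\in\mathbb M_n$, are independent Bernoulli variables with parameter $p$, the noise $\xi$ is small, and the impulses $\zeta$ are arbitrary. This is the random-valued impulsive noise model of Hohage and Werner [10, Example 6.2]. Given an approximation $\tilde F$ of $F_n$ and $b\ge0$, we study

$$\hat u\in\operatorname*{argmin}_{u\in H^b}\Big[\frac1n\sum_{x\in\mathbb M_n}\psi\big(\tilde Fu(x)-g^{\rm obs}(x)\big)+\frac12\|u\|_{H^b}^2\Big]. \tag{1.2}$$

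We call $\psi:\mathbb R\to[0,\infty]$ a **loss** if it is lower semicontinuous, vanishes at $0$, and is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. The regularization parameter is absorbed in $\psi$.

The main example is the **Huber–Tikhonov estimator**, for which $b=0$ and $\psi=\psi_\beta/\alpha$ with $\alpha>0$, $\beta\geq0$. Here $\psi_\beta(r)=r^2/(2\beta)$ for $|r|<\beta$ and $\psi_\beta(r)=|r|-\beta/2$ otherwise, so $\beta=0$ gives $L^1$ fitting.

The bounds in [10, Section 6] account for impulses and for errors in the operator by separate nonnegative terms. This suggests taking $\tilde F$ as accurate as one can afford. We ask whether that advice is right, and show that it is not.

Suppose that $F$ smooths by exactly $a>d/2$ derivatives, that $u^\dagger$ has smoothness $s\in(0,a)$, and that $1/n\le p\le p_0<1/2$. For $\xi=0$ and large $n$, our results are as follows.

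(A) **Accurate operators lose a power of the number of impulses.** If $b=0$ and $\|\tilde F-F_n\|\le c_0n^{-a/d}$, every a priori chosen loss has worst-case error at least of order $n^{-s/d}(np)^{s/(2a+d)}$. The Huber–Tikhonov estimator with $\tilde F=F_n$ attains this order. For $\tilde F=F_n$ and any $b>0$, a power of $np$ is still lost (Theorems 3.1 and 3.3).

(B) **A coarse operator removes the loss.** Let $\tilde F$ be a piecewise polynomial projection of $F$, on cells containing a constant times $m_*=1+\log n/\log(1/p)$ grid points. Then the Huber–Tikhonov estimator attains the rate $(m_*/n)^{s/d}$, which no estimator improves (Theorems 4.1 and 4.2).

(C) **The loss occurs for fixed solutions and optimal tuning.** Under salt-and-pepper noise of large amplitude, the best error of the Huber–Tikhonov estimator with the exact operator is given, up to constants, by a $K$-functional of $u^\dagger$. This holds even if $\alpha$ and $\beta$ are chosen knowing both the data and $u^\dagger$ (Theorem 5.1).

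For a step function, a twice smoothing operator in one dimension and fixed $p$, the two rates are $n^{-2/5}$ and $(\log n/n)^{1/2}$.

The mechanism is simple. To reproduce a narrow feature of $u^\dagger$, the fidelity term must pull strongly at each data point. Every impulse then pulls just as strongly. An accurate operator turns these forces into oscillations on the scale of the grid, and their energy adds up over all impulses. A coarse operator cannot produce such oscillations.

We now comment on earlier work. Huber smoothing for inverse problems with impulsive noise appears in [4], and convergence rates are proved in [9, 10, 12]. These rates involve the corrupted set only through its measure. In particular, the bound of [10, Corollary 6.3] does not tend to zero for fixed $p$. Bätz and Werner [1] show that $L^1$ fitting yields optimal rates for discretized Gaussian noise. In [2, 10], errors in the operator enter as additional error terms. Regularization by projection is classical [15], but there it serves as an alternative route to the optimal rate.

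In direct regression, Kane, Karmalkar and Price [11] analyze polynomial $\ell^1$ fitting with randomly placed outliers for all $p<1/2$. Local medians are used in [5], and least squares splines under adversarially placed outliers are studied in [14]. Methods that detect impulses before inverting perform well numerically [3]. We are not aware of an earlier lower bound covering all losses in (1.2), or of a proof that an inexact operator improves on all of them.

Section 2 collects the assumptions and a bound on the effective noise level. Sections 3, 4 and 5 prove (A), (B) and (C), and Section 6 concludes.

## 2. Assumptions and preparations

All functions are real-valued. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb T^d)$. The Sobolev spaces $H^\mu$ carry their Fourier norms.

Let $n$ be a power of $2^d$ and $h_0=n^{-1/d}$. The grid $\mathbb M_n$ consists of the centers of the dyadic cubes of side $h_0$ in $[0,1)^d$. Its uniform probability measure is $\nu$, and $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ are the norms of $L^1(\nu),L^2(\nu),L^\infty(\nu)$.

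Positive constants $c,C$ may change from line to line. They depend only on $d,a,s,F,p_0$ and, where it occurs, $b$. We always assume $n\ge n_0$, with $n_0$ depending on the same quantities.

### 2.1. Smoothing properties and approximation error

**Assumption A.** *For some $a>d/2$, the operator $F$ is a linear isomorphism $H^\mu\to H^{\mu+a}$ for every $\mu\ge-a$.*

Examples are $(I-\Delta)^{-a/2}$ and, for $d\le3$, the inverse of $g\mapsto-\nabla\cdot(\gamma_1\nabla g)+\gamma_0g$ with smooth positive coefficients.

Fix $0<s<a$. Let $\mathbb B_\rho$ be the set of all $u$ such that for each $h\in(0,1]$ there is $u_h\in H^a$ with

$$\|u-u_h\|+h^a\|u_h\|_{H^a}\le\rho h^s. \tag{2.1}$$

This is a ball of $B^s_{2,\infty}=(L^2,H^a)_{s/a,\infty}$, and it contains an $H^s$ ball of radius $c\rho$. Its elements satisfy $\|u\|\le\rho$.

Let $\Pi_k$ denote the polynomials of degree less than $k$, where $k=\lceil2a\rceil$ unless stated otherwise. For a dyadic cube $Q$ of side $\ell$, let $P_Q$ be the $L^2(Q)$-orthogonal projection onto $\Pi_k$. For any $k$ and $d/2<\mu\le k$, the Bramble–Hilbert lemma [6], Sobolev embedding and scaling give

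$$\|g-P_Qg\|_{L^\infty(Q)}\le C\ell^{\mu-d/2}[g]_{\mu,Q},\qquad\sum_Q[g]_{\mu,Q}^2\le C\|g\|_{H^\mu}^2. \tag{2.2}$$

Here $[g]_{\mu,Q}$ is the Sobolev–Slobodeckij seminorm on $Q$, and the sum runs over any family of disjoint dyadic cubes. If $\ell\ge kh_0$, we also have

$$\|\pi\|_{L^\infty(Q)}\le C\ell^{-d}\int_Q|\pi|\,d\nu,\qquad\pi\in\Pi_k. \tag{2.3}$$

For bounded $\ell/h_0$ this follows from unisolvence. For large $\ell/h_0$ it follows because the Riemann sum $\ell^{-d}\int_Q|\pi|\,d\nu$ differs from the mean of $|\pi|$ by at most $C(h_0/\ell)\|\pi\|_{L^\infty(Q)}$.

For dyadic $h\le1$, let $V_h$ be the space of functions that belong to $\Pi_k$ on each dyadic cube of side $h$. Let $P_h$ be the orthogonal projection onto $V_h$. The following variational source conditions are obtained by splitting $u^\dagger$, as in [8].

**Lemma 2.1.** *For $u^\dagger\in\mathbb B_\rho$, dyadic $h\in[kh_0,1]$ and all $e\in L^2$,*

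$$|\langle u^\dagger,e\rangle|\le C\rho h^s\|e\|+C\rho h^{s-a}\|P_hFe\|, \tag{2.4}$$

$$|\langle u^\dagger,e\rangle|\le C\rho h^s\|e\|+C\rho h^{s-a-d/2}|F_ne|_1. \tag{2.5}$$

*Proof.* By (2.1), $|\langle u^\dagger,e\rangle|\le\rho h^s\|e\|+\rho h^{s-a}\|e\|_{H^{-a}}$. Assumption A and (2.2) give
$$\|e\|_{H^{-a}}\le C\|Fe\|\le C\|P_hFe\|+Ch^a\|e\|,$$
which proves (2.4). For $g=Fe$ and a cube $Q$ of side $h$, (2.3) and (2.2) yield
$$\|P_Qg\|_{L^2(Q)}\le Ch^{-d/2}\int_Q|g|\,d\nu+Ch^a[g]_{a,Q}.$$
Taking the $\ell^2$ norm over $Q$ and inserting the result in (2.4) gives (2.5). ∎

We need three constructions with bump functions. Fix $\phi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\phi\le1=\phi(0)$. For a cube $Q$ with center $z_Q$ and side $\ell$, put $\phi_Q=\phi((\cdot-z_Q)/\ell)$. The norm estimates below follow from scaling and disjointness of supports for integer orders, and from interpolation for the other orders.

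*Spikes.* Let $A_\ell=c_1\rho\ell^{a+s-d/2}$ and $u_Q=F^{-1}(A_\ell\phi_Q)$. For each fixed $\mu\ge0$,

$$\|u_Q\|_{H^\mu}\asymp\rho\ell^{s-\mu}. \tag{2.6}$$

We fix $c_1\le1$ so small that $\|u_Q\|\le\rho\ell^s$ and $\|u_Q\|_{H^a}\le\rho\ell^{s-a}$. Then $\pm u_Q\in\mathbb B_\rho$: in (2.1) take $u_h=0$ if $h\ge\ell$, and $u_h=\pm u_Q$ otherwise.

*A right inverse of $F_n$.* Summing over the cubes of side $h_0$, set $Gy=F^{-1}\sum_Qy(z_Q)\phi_Q$. For each fixed $\mu\ge0$,

$$F_nGy=y,\qquad\|Gy\|_{H^\mu}\le Ch_0^{-a-\mu}|y|_2. \tag{2.7}$$

*A right inverse of $P_hF$.* For each $\pi\in V_h$ there is $v$ with

$$P_hFv=\pi,\qquad\|v\|\le Ch^{-a}\|\pi\|. \tag{2.8}$$

Indeed, $f\mapsto P_Q(\phi_Qf)$ is positive definite on $\Pi_k$, uniformly in $Q$ by scaling. Solve $P_Q(\phi_Qf_Q)=\pi|_Q$ on each cube and take $v=F^{-1}\sum_Q\phi_Qf_Q$.

### 2.2. Bounds on the data noise

**Assumption B.** *The data are given by (1.1) with $0<p\le p_0<1/2$ and $|\xi|_1\le\varepsilon$, where $0\le\varepsilon\le\rho$. Apart from this, $\xi$ and $\zeta$ are arbitrary and may depend on $B$.*

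Assumptions A and B hold from now on. The data are always generated by the exact operator, whichever $\tilde F$ is used in (1.2). The worst-case error of an estimator is

$$R(\hat u)=\sup_{u^\dagger\in\mathbb B_\rho}\ \sup_{\xi,\zeta}\ \big(\mathbb E\|\hat u-u^\dagger\|^2\big)^{1/2}.$$

It will be described by three length scales:

$$h_{\rm ex}=h_0(1+np)^{\frac1{2a+d}},\qquad h_*=h_0m_*^{1/d},\qquad h_\varepsilon=(\varepsilon/\rho)^{\frac1{a+s+d/2}},$$

where $m_*=1+\log n/\log(1/p)$.

If $y=f+(1-B)\xi+B\zeta$, then for every $g$ we have the pointwise inequality

$$\psi_\beta(g-y)-\psi_\beta(f-y)\ge(1-2B)|g-f|-2|\xi|-\beta/2. \tag{2.9}$$

As in [9, 10], it follows from the triangle inequality and $|r|-\beta/2\le\psi_\beta(r)\le|r|$.

Put $\kappa=\frac12-p_0$. A dyadic cube $Q$ of side $\ell(Q)\ge h_0$ is called **good** if

$$\int_Q(1-2B-\kappa)|\pi|\,d\nu\ge0\quad\text{for all }\pi\in\Pi_k,$$

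and **bad** otherwise. The next lemma is proved in Appendix A.

**Lemma 2.2.** *A dyadic cube containing $m$ grid points is bad with probability at most $\min\{mp,\,Cp^{cm}\}$.*

We now approximate by polynomials on a scale that adapts to the local corruption. A similar device is used for random sampling points in [13].

**Proposition 2.3.** *Let $Z^2=\sum_{Q\text{ bad}}\ell(Q)^{2a+d}$. Then $\mathbb EZ^2\le Cph_0^{2a}$, and for every realization of $B$,*

$$\int(1-2B)|g|\,d\nu\ge\kappa|g|_1-CZ\|g\|_{H^a}\quad\text{for all }g\in H^a. \tag{2.10}$$

*Proof.* There are $\ell^{-d}$ cubes of side $\ell$, each with $m=(\ell/h_0)^d$ points. Hence
$$\mathbb EZ^2\le h_0^{2a}\sum_{m\ge1}m^{2a/d}\min\{mp,Cp^{cm}\}\le Cph_0^{2a}.$$
In the last step we used the first bound for $cm\le2$, and $p^{cm}\le p\,2^{-cm/2}$ for $cm>2$.

If $[0,1)^d$ is bad, then $Z\ge1$, and (2.10) follows from $|1-2B-\kappa|\le2$ and Sobolev embedding.

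Otherwise, assign to each corrupted point the smallest good cube containing it. Let $\mathcal Q$ consist of the maximal cubes among these. They are disjoint and cover all corrupted points. Each has a bad child, because a cube consisting of one corrupted grid point is bad. Therefore $\sum_{Q\in\mathcal Q}\ell(Q)^{2a+d}\le CZ^2$.

Outside these cubes, $1-2B-\kappa>0$. For $Q\in\mathcal Q$, goodness applied to $P_Qg$ and (2.2) give
$$\int_Q(1-2B-\kappa)|g|\,d\nu\ge-2\ell(Q)^d\|g-P_Qg\|_{L^\infty(Q)}\ge-C\ell(Q)^{a+d/2}[g]_{a,Q}.$$
Summation and the Cauchy–Schwarz inequality complete the proof. ∎

In the terminology of [10], with ideal fidelity $\kappa|\cdot|_1$, inequalities (2.9) and (2.10) bound the effective noise level by $2\varepsilon+\beta/2+CZ\|F(u-u^\dagger)\|_{H^a}$. Thus the factor $p^{a/d+1/2}$ suggested by the measure of the corrupted set is replaced by $Z$, of size $\sqrt p\,n^{-a/d}$.

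## 3. Error bounds for accurate operators

Our first main result needs neither convexity nor symmetry of the loss.

**Theorem 3.1.** *Let $b\ge0$ and $np\ge1$. There are constants $c_0,c>0$ with the following property. Let $\tilde F:H^b\to L^2(\nu)$ be linear with*

$$|\tilde Fu-F_nu|_2\le c_0\,n^{-(a+b)/d}\|u\|_{H^b}\quad\text{for all }u\in H^b, \tag{3.1}$$

*and let $\psi$ be any loss. Both may depend on all parameters of the model, but not on the data. Then every selection $\hat u$ of global minimizers of (1.2) satisfies*

$$R(\hat u)\ge c\rho\,n^{-s/d}(np)^{\frac{s}{2a+4b+d}}.$$

*This holds already if the supremum defining $R$ is restricted to $\xi=0$ and deterministic constant $\zeta$.*

*Proof.* Let $R$ denote this restricted supremum, which we may assume finite. Put $\psi_*(r)=\min\{\psi(r),\psi(-r)\}$. We show that resistance to impulses forces $\psi_*$ to be small, whereas recovery of a spike forces it to be large.

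*Step 1: an upper bound on the minimal value.* By (2.7) and (3.1), we can choose $c_0\le1$ such that $\|\tilde FG-I\|\le\frac12$ on $L^2(\nu)$. In particular $\tilde F$ is onto, and minimizers exist by weak lower semicontinuity. The function $v=G(\tilde FG)^{-1}B$ satisfies
$$\tilde Fv=B,\qquad\|v\|_{H^{2b}}\le Ch_0^{-a-2b}|B|_2.$$

Let $V(t)$ be the minimal value in (1.2) for the data $tB$, and let $\hat u_t$ be the selected minimizer. These data arise from $u^\dagger=0$ and $\zeta\equiv t$, so $\mathbb E\|\hat u_t\|^2\le R^2$.

For $\delta>0$, the residuals of $\hat u_t+\delta v$ for the data $(t+\delta)B$ equal those of $\hat u_t$ for the data $tB$. Hence
$$V(t+\delta)\le V(t)+\delta\|\hat u_t\|\,\|v\|_{H^{2b}}+\tfrac12\delta^2\|v\|_{H^b}^2.$$
Take expectations, using $\mathbb E|B|_2^2=p$. Sum over a uniform partition of $[0,t]$ and let its mesh tend to zero. Since $V(0)=0$, we obtain

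$$\mathbb EV(t)\le CtR\sqrt p\,h_0^{-a-2b}. \tag{3.2}$$

*Step 2: a lower bound on the minimal value.* Let $q=\lceil a+b\rceil$. In each dyadic cube $Q$ of side $2^qh_0$, choose $q+1$ consecutive grid points $x_{Q,0},\dots,x_{Q,q}$ parallel to the first axis. Put
$$D_Qy=\sum_{j=0}^q(-1)^j\binom qjy(x_{Q,j}).$$
This functional annihilates $\Pi_q$, and $|D_Qy|\le2^q\max_j|y(x_{Q,j})|$. We apply (2.2) to $Fu$ with $k=q$ and $\mu=a+b$, and we apply (3.1) to the difference $\tilde Fu-F_nu$. This gives

$$\frac1n\sum_Q|D_Q\tilde Fu|^2\le Ch_0^{2a+2b}\|u\|_{H^b}^2. \tag{3.3}$$

Call $Q$ marked if $x_{Q,0}$ is corrupted and $x_{Q,1},\dots,x_{Q,q}$ are not. The expected number of marked cubes is $n2^{-qd}p(1-p)^q\ge cnp$.

Let $r>0$ and $t=2^{q+1}r$. On a marked cube, $D_Q(tB)=t$. So for any $u$, either $|D_Q\tilde Fu|\ge t/2$, or $|\tilde Fu-tB|\ge r$ at one of the points $x_{Q,j}$. In the first case the cube contributes to the penalty through (3.3). In the second it contributes at least $\psi_*(r)/n$ to the fidelity term. Therefore
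$$\mathbb EV(t)\ge cp\min\{\psi_*(r),\,r^2h_0^{-2a-2b}\}.$$
Together with (3.2), this shows that

$$\min\{\psi_*(r),\,r^2h_0^{-2a-2b}\}\le\frac{CrR}{\sqrt p\,h_0^{a+2b}}\quad\text{for all }r>0. \tag{3.4}$$

*Step 3: a spike.* Let $\ell$ be the largest dyadic number not exceeding $h_0(np)^{1/(2a+4b+d)}$. Then

$$h_0\le\ell\le1,\qquad\ell^{a+2b+d/2}\le\sqrt p\,h_0^{a+2b}. \tag{3.5}$$

It suffices to prove $R\ge c\rho\ell^s$. So we may assume $R\le c'\rho\ell^s$ for a small constant $c'$.

Take a cube $Q$ of side $\ell$, and let $u^\dagger=\pm u_Q$ and $\zeta=0$. The data $\pm A_\ell\phi_Q$ are deterministic, so $\|\hat u-u^\dagger\|\le R$. If $c'$ is small enough, (2.6) gives
$$\langle\hat u,u^\dagger\rangle_{H^b}\ge\|u^\dagger\|_{H^b}^2-R\|u^\dagger\|_{H^{2b}}\ge\tfrac12\|u^\dagger\|_{H^b}^2.$$
Hence $\|\hat u\|_{H^b}\ge c\rho\ell^{s-b}$.

On the other hand, comparison with $u=0$ in (1.2) yields $\frac12\|\hat u\|_{H^b}^2\le\ell^d\psi(\mp A_\ell)$. Both signs are allowed, so
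$$\psi_*(A_\ell)\ge c\rho^2\ell^{2s-2b-d}.$$
Since $\ell\ge h_0$, the same lower bound holds for $A_\ell^2h_0^{-2a-2b}$. Now (3.4) with $r=A_\ell$ and (3.5) give
$$R\ge c\rho\ell^s\,\frac{\sqrt p\,h_0^{a+2b}}{\ell^{a+2b+d/2}}\ge c\rho\ell^s.\qquad∎$$

For $b=0$ the theorem is sharp. To prove this we use the following estimate.

**Lemma 3.2.** *Suppose that $|\langle u^\dagger,e\rangle|\le D\|e\|+W|F_ne|_1$ for all $e\in L^2$, and that $\alpha W\le\kappa$. Then the Huber–Tikhonov estimator with $\tilde F=F_n$ satisfies*
$$\|\hat u-u^\dagger\|\le2D+\frac{CZ}\alpha+\Big(\frac{4\varepsilon+\beta}\alpha\Big)^{1/2}.$$

*Proof.* Put $e=\hat u-u^\dagger$. Comparing $\hat u$ with $u^\dagger$ and using (2.9) and (2.10), we find
$$\tfrac12\|e\|^2\le-\langle u^\dagger,e\rangle+\frac1\alpha\Big(-\kappa|F_ne|_1+CZ\|e\|+2\varepsilon+\frac\beta2\Big).$$
The hypotheses eliminate $|F_ne|_1$, and it remains to solve a quadratic inequality. ∎

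For a given resolution $h$ we choose

$$\alpha=c_2\rho^{-1}h^{a+d/2-s},\qquad0\le\beta\le\rho h^{a+s+d/2}, \tag{3.6}$$

where $c_2>0$ is a sufficiently small fixed constant.

**Theorem 3.3.** *Let $h$ be dyadic with $\max\{kh_0,h_{\rm ex},h_\varepsilon\}\le h\le1$. Then the Huber–Tikhonov estimator with $\tilde F=F_n$ and parameters (3.6) satisfies $R(\hat u)\le C\rho h^s$.*

*Proof.* By (2.5), Lemma 3.2 applies with $D=C\rho h^s$ and $W=C\rho h^{s-a-d/2}$. Moreover, $\mathbb EZ^2\le Cph_0^{2a}\le Ch^{2a+d}$ and $4\varepsilon+\beta\le5\rho h^{a+s+d/2}$. So each of the three terms has root mean square at most $C\rho h^s$. ∎

## 4. Error bounds for projected operators

We keep the fidelity term, the penalty and the rule (3.6), and replace $F_n$ by
$$F_hu=(P_hFu)|_{\mathbb M_n}.$$
By (2.2), $|F_hu-F_nu|_2\le Ch^a\|u\|$.

Counting the projection error as additional $L^1$ noise of size $\rho h^{a+s}$ would only give the order $h^{s(a+s)/(a+s+d/2)}$. To reach $h^s$, we compare $\hat u$ with a function that minimizes the fidelity term on every cell.

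**Theorem 4.1.** *There is a constant $C_*\ge k$ with the following property. If $h$ is dyadic and $\max\{C_*h_*,h_\varepsilon\}\le h\le1$, then the Huber–Tikhonov estimator with $\tilde F=F_h$ and parameters (3.6) satisfies $R(\hat u)\le C\rho h^s$.*

*Proof.* Put $e=\hat u-u^\dagger$. Let $\Omega$ be the event that all dyadic cubes of side $h$ are good. Each contains at least $C_*^dm_*$ points, and $p^{m_*}\le1/n$. For large $C_*$, Lemma 2.2 therefore gives
$$\mathbb P(\Omega^c)\le Cn^{1-cC_*^d}\le Ch_0^{2a+d}\le Ch^{2a+d}.$$

Since $\psi_\beta$ is $1$-Lipschitz, comparison with $u=0$ yields $\frac12\|\hat u\|^2\le|F_h\hat u|_1/\alpha\le C\|\hat u\|/\alpha$. Thus $\|e\|\le C\rho h^{s-a-d/2}$ always holds, and $\Omega^c$ contributes at most $C\rho^2h^{2s}$ to $\mathbb E\|e\|^2$.

From now on we work on $\Omega$. Let $g^\dagger=Fu^\dagger$ and $\pi^\dagger=P_hg^\dagger$. For each cube $Q$ of side $h$, define
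$$\mathcal S_Q(\pi)=\int_Q\psi_\beta(\pi-g^{\rm obs})\,d\nu,\qquad r_Q=\int_Q\Big(2|\xi|+2|g^\dagger-\pi^\dagger|+\frac\beta2\Big)d\nu.$$
Apply (2.9) with $f=\pi^\dagger$ and with $\xi+g^\dagger-\pi^\dagger$ in place of $\xi$. Since $Q$ is good,

$$\mathcal S_Q(\pi)-\mathcal S_Q(\pi^\dagger)\ge\kappa\int_Q|\pi-\pi^\dagger|\,d\nu-r_Q,\qquad\pi\in\Pi_k. \tag{4.1}$$

Split $g^\dagger=F(u^\dagger-u_h)+Fu_h$ according to (2.1). Applying (2.2) with $\mu=a$ to the first part and with $\mu=2a$ to the second gives

$$\Big(\sum_Qr_Q^2\Big)^{1/2}\le2\varepsilon+\frac\beta2+C\rho h^{a+s+d/2}\le C\rho h^{a+s+d/2}. \tag{4.2}$$

By (4.1) and (2.3), each $\mathcal S_Q$ is coercive on $\Pi_k$. So there is $\pi^*\in V_h$ that minimizes all $\mathcal S_Q$ simultaneously. Put
$$\mathcal E_Q(\pi)=\mathcal S_Q(\pi)-\mathcal S_Q(\pi^*)\ge0,\qquad\mathcal E=\sum_Q\mathcal E_Q.$$
As $\mathcal S_Q(\pi^\dagger)\ge\mathcal S_Q(\pi^*)$, inequalities (4.1) and (2.3) imply
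$$\|\pi-\pi^\dagger\|_{L^2(Q)}\le Ch^{-d/2}\big(\mathcal E_Q(\pi)+r_Q\big).$$
We take the $\ell^2$ norm over $Q$. Using $\mathcal E_Q\ge0$ and (4.2), we obtain

$$\|\pi-\pi^\dagger\|\le Ch^{-d/2}\mathcal E(\pi)+C\rho h^{a+s}\quad\text{for all }\pi\in V_h. \tag{4.3}$$

In particular, $\|\pi^*-\pi^\dagger\|\le C\rho h^{a+s}$. By (2.8) there is $v$ with $P_hFv=\pi^*-\pi^\dagger$ and $\|v\|\le C\rho h^s$. Then (2.4) gives $|\langle u^\dagger,v\rangle|\le C\rho^2h^{2s}$.

Finally, let $\hat\pi=P_hF\hat u$ and compare $\hat u$ with $u^\dagger+v$ in (1.2). Using (2.4) and (4.3), we get
$$\begin{aligned}\frac1\alpha\mathcal E(\hat\pi)+\tfrac12\|e\|^2&\le\langle u^\dagger,v\rangle+\tfrac12\|v\|^2-\langle u^\dagger,e\rangle\\&\le C\rho^2h^{2s}+C\rho h^s\|e\|+C\rho h^{s-a-d/2}\mathcal E(\hat\pi).\end{aligned}$$
For small $c_2$ the last term is absorbed on the left. Hence $\|e\|\le C\rho h^s$ on $\Omega$. ∎

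This rate cannot be improved. The logarithm comes from completely corrupted cells, as in [11, Lemma 5.4]. We combine this idea with the standard method of testing against a mixture [16].

**Theorem 4.2.** *Every estimator satisfies $R(\hat u)\ge c\rho\max\{h_*,h_\varepsilon\}^s$.*

*Proof.* If $u_Q$ can produce the data $g^{\rm obs}=0$ for every realization of $B$, comparison with $u^\dagger=0$ gives $R(\hat u)\ge\|u_Q\|/2$.

For a dyadic cube of side $h_0/2$ we have $F_nu_Q=0$, so $R(\hat u)\ge c\rho h_0^s$. If $h_\varepsilon\ge h_0$, take a dyadic side $\ell\in(h_\varepsilon/2,h_\varepsilon]$. Then $|F_nu_Q|_1\le\ell^dA_\ell\le\varepsilon$, and the choice $\xi=\zeta=-F_nu_Q$ shows $R(\hat u)\ge c\rho h_\varepsilon^s$.

It remains to prove $R(\hat u)\ge c\rho h_*^s$ when $\lambda:=\log n/\log(1/p)\ge2$. Let $m$ be the largest power of $2^d$ with $m\le\lambda/2$. Consider the dyadic cubes with $m$ grid points. Their side $\ell$ is comparable to $h_*$. The number $N$ of completely corrupted cubes is binomial, with
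$$\mathbb EN=\frac nmp^m\ge\frac{2\sqrt n}{\log_2n}\ge4.$$

Let $\Phi=A_\ell\sum_Q\phi_Q$ and $\xi=0$. For $u^\dagger=0$ and $\zeta=\Phi$, the data are $B\Phi$. For $u^\dagger=u_Q$ and $\zeta=\Phi-A_\ell\phi_Q$, they are $\max\{B,1_Q\}\Phi$.

The law of $\max\{B,1_Q\}$ is the law of $B$ conditioned on $Q$ being completely corrupted. The average of these laws over $Q$ therefore has density $N/\mathbb EN$ with respect to the law of $B$. The total variation distance is at most $\frac12(\mathbb EN)^{-1/2}\le\frac14$.

Put $\omega=\frac12\min_Q\|u_Q\|$. The probability of $\|\hat u\|\ge\omega$ under $u^\dagger=0$ and the averaged probability of $\|\hat u\|<\omega$ under $u^\dagger=u_Q$ sum to at least $\frac34$. On each event the corresponding error is at least $\omega$. Thus $R(\hat u)^2\ge\frac38\omega^2\ge c\rho^2h_*^{2s}$. ∎

Taking the smallest admissible $h$ in Theorems 3.3 and 4.1, and using Theorems 3.1 and 4.2, we arrive at the answer to our question.

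**Corollary 4.3.** *Let $b=0$. The infimum of $R(\hat u)$ over all estimators (1.2) with $\tilde F=F_n$ and an a priori chosen loss is of order*
$$\rho\max\{h_{\rm ex},h_\varepsilon\}^s.$$
*The infimum over all estimators is of order*
$$\rho\max\{h_*,h_\varepsilon\}^s,$$
*and this order is attained by the Huber–Tikhonov estimator with $\tilde F=F_h$.*

**Remark 4.4.** Let $\varepsilon=0$, $b=0$ and $np\to\infty$. Since $m_*\le2+\log_2(np)$, we have $h_{\rm ex}/h_*\to\infty$. To attain the minimax rate with (1.2), a linear $\tilde F$ and an a priori loss, the operator error must therefore *exceed* $c_0n^{-a/d}$. Theorem 4.1 attains the rate with an operator error of at most $Cm_*^{a/d}n^{-a/d}$. These thresholds agree up to a constant if $p\le n^{-\gamma}$ for a fixed $\gamma>0$, and up to a power of $\log n$ in general.

## 5. Individual solutions and a posteriori parameter choice

Theorem 3.1 concerns a priori choices and solutions that vary with $n$. For the Huber–Tikhonov estimator, both restrictions can be removed.

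In this section $\varepsilon=0$ and $\tilde F=F_n$, and we write $\hat u_{\alpha,\beta}$ for the estimator. Let $F_n^*:L^2(\nu)\to L^2(\mathbb T^d)$ be the adjoint, and put
$$\tau=\sqrt p\,n^{-a/d},\qquad K(u^\dagger)=\inf_w\big(\|u^\dagger-F_n^*w\|+\tau|w|_\infty\big).$$
This $K$-functional is a variant of the distance functions of [7]. No smoothness of $u^\dagger$ is assumed.

**Theorem 5.1.** *Let $u^\dagger\in L^2\setminus\{0\}$.*

*(a) There is a deterministic $\alpha>0$ such that $\mathbb E\|\hat u_{\alpha,0}-u^\dagger\|^2\le CK(u^\dagger)^2$ for all $\zeta$.*

*(b) Suppose that $g^{\rm obs}(x)=t\sigma(x)$ at corrupted points, where the $\sigma(x)$ are independent symmetric signs, independent of $B$, and $t\ge C\|u^\dagger\|$. Then, with probability at least $1-C/(np)$,*
$$\inf_{\alpha>0,\ \beta\ge0}\|\hat u_{\alpha,\beta}-u^\dagger\|\ge cK(u^\dagger).$$

*Proof.* Write $K=K(u^\dagger)>0$, and choose $w_0$ with $\|u^\dagger-F_n^*w_0\|+\tau|w_0|_\infty\le2K$.

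(a) Apply Lemma 3.2 with $D=2K$, $W=2K/\tau$ and $\alpha=\kappa/W$, and use $\mathbb EZ^2\le C\tau^2$.

(b) Let $v=G(B\sigma)$. Since $G^*F_n^*=I$ and $h_0^{-a}\le1/\tau$, (2.7) gives
$$|G^*u^\dagger|_2\le|w_0|_\infty+Ch_0^{-a}\|u^\dagger-F_n^*w_0\|\le CK/\tau.$$
Hence $\mathbb E\langle u^\dagger,v\rangle^2=\frac pn|G^*u^\dagger|_2^2\le CpK^2/(n\tau^2)$. By Chebyshev's inequality, with probability at least $1-C/(np)$,

$$\frac p2\le|B|_2^2\le2p,\qquad\frac\tau p|\langle u^\dagger,v\rangle|\le\frac K{12}. \tag{5.1}$$

On this event, fix any $\alpha,\beta$ and put $\hat u=\hat u_{\alpha,\beta}$ and $e=\hat u-u^\dagger$. Since $K\le\|u^\dagger\|$, we may assume $\|e\|<\|u^\dagger\|$.

Let $r=g^{\rm obs}-F_n\hat u$. By Sobolev embedding and the size of $t$, we have $\sigma r\in[t/2,3t/2]$ at corrupted points and $|r|\le t/4$ elsewhere. The optimality condition reads
$$\hat u=F_n^*w,\qquad\alpha w(x)\in\partial\psi_\beta(r(x)).$$
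Put $L=\psi_\beta'(t/2)/\alpha$. Then $\sigma w\ge L$ at corrupted points. Also $|w|_\infty\le3L$, because $\psi_\beta'(3t/2)\le3\psi_\beta'(t/2)$. In particular,
$$K\le\|e\|+3L\tau.$$

Testing $\hat u$ against $v$ and using (2.7), we find
$$L|B|_2^2\le\int wB\sigma\,d\nu=\langle\hat u,v\rangle\le Ch_0^{-a}|B|_2\|e\|+|\langle u^\dagger,v\rangle|.$$
By (5.1), this implies $L\tau\le C\|e\|+K/6$. Therefore $K\le C\|e\|+K/2$. ∎

**Example 5.2.** Let $d=1$, $F=(I-\partial_x^2)^{-1}$, $u^\dagger=1_{[0,1/2)}$ and $np\ge1$. Then $a=2$, and mollification shows that $u^\dagger\in\mathbb B_\rho$ with $s=1/2$ and a fixed $\rho$.

Put $\delta=\tau^{2/5}\in[h_0,1]$. Choose a nonnegative $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi'(0)=1$, and let $g=\delta^2\chi(\cdot/\delta)$ and $v=g-g''$. Then
$$\langle u^\dagger,v\rangle\ge\delta,\qquad\|v\|\le C\delta^{1/2},\qquad|F_nv|_1\le C\delta^3=C\tau\delta^{1/2}.$$
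For every $w$ we have $\langle u^\dagger,v\rangle\le\|u^\dagger-F_n^*w\|\,\|v\|+|w|_\infty|F_nv|_1$. It follows that
$$K(u^\dagger)\ge c\delta^{1/2}=cp^{1/10}n^{-2/5}.$$

Now fix $p$ and consider the noise of Theorem 5.1(b). With probability tending to one, no choice of $\alpha$ and $\beta$ makes the error with the exact operator smaller than a constant times $n^{-2/5}$. With the projected operator, the root mean square error is $O((\log n/n)^{1/2})$.

**Remark 5.3.** In [10, Remark 6.4] it is suggested that $\beta>0$ might improve the error bounds when the distribution of the noise is exploited. For the exact operator, Corollary 4.3 excludes an improvement in the worst-case order. Theorem 5.1 excludes it for each individual solution under pure salt-and-pepper noise of large amplitude. Neither result addresses independent random noise $\xi$.

## 6. Conclusion and outlook

Under Assumptions A and B, an error in the forward operator can be necessary for optimal Tikhonov regularization. If the remaining noise is small, an accurate operator loses a power of the number of impulses. No a priori loss and no squared Sobolev norm penalty repairs this, whereas a piecewise polynomial projection of the operator does.

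Our lower bounds do not cover a posteriori tuning of nonconvex losses, or penalties such as total variation and $\ell^1$ norms. We have proved sharpness of Theorem 3.1 only for $b=0$. For fixed $p$, a logarithmic gap remains between the necessary and the sufficient operator error in Remark 4.4.

## Appendix A. The probability of a bad cube

*Proof of Lemma 2.2.* A cube without corrupted points is good, which gives the bound $mp$. If $m<k^d$, this implies the second bound as well, provided $c\le k^{-d}$ and $C\geq k^d$.

Let $m\ge k^d$. Then $\frac1m\sum_x|\pi(x)|$, summed over the grid points of the cube, is a norm on $\Pi_k$. By (2.3), its unit sphere $\Sigma$ is uniformly bounded by a constant $C_0$. If the cube is bad, some $\pi\in\Sigma$ satisfies

$$\frac1m\sum_xB(x)|\pi(x)|>\frac{1-\kappa}2=p_0+\frac\kappa2. \tag{A.1}$$

The sphere $\Sigma$ contains a $\kappa/4$-net with at most $(1+8/\kappa)^{\dim\Pi_k}$ elements. For one of them, the left side of (A.1) exceeds $p_0+\kappa/4$, while its expectation is $p\le p_0$. Hoeffding's inequality and a union bound show that this has probability at most $Ce^{-c'm}$.

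Moreover, (A.1) requires at least $\gamma m$ corrupted points, where $\gamma=1/(4C_0)$. This has probability at most $2^mp^{\gamma m}$.

If $p^{\gamma/2}\le\frac12$, the latter bound is at most $p^{\gamma m/2}$. Otherwise $p>2^{-2/\gamma}$, and then $e^{-c'm}\le p^{cm}$ with $c=c'\gamma/(2\log2)$. ∎
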